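# Which Rank Does Gromov-Wasserstein Need to Tell Two Shapes Apart?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gromov-Wasserstein (GW) distance separates any two non-isometric point clouds. Its low-rank version, which only uses couplings of nonnegative rank $r$, is much cheaper to optimize. We ask how large $r$ must be for this version to still identify an $n$-point cloud, when the cloud may be compared with every possible reference space. For squared Euclidean costs, the answer is at most $5$ on the line, $\Theta(\log n)$ in the plane, and $\Theta(n)$ in every dimension $d\ge3$. The linear bound is caused by nearly flat clouds: away from flatness, the answer is again $\Theta(\log n)$ in fixed dimension. We also prove bounds that do not involve $n$. Two planar clouds that rank $r$ cannot separate are exponentially close in $r$, and so are two such clouds that are far from flat. In general, they may be polynomially far apart.

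## 1 Introduction

**Low-rank couplings make GW affordable...** GW compares two datasets through their internal geometry, and vanishes exactly when they are isometric (Mémoli, 2011). Scetbon, Peyré and Cuturi (2022) restrict it to couplings of nonnegative rank $r$. When the costs also have low rank, as squared Euclidean distances do, each iteration of their solver takes linear time.

**...but can they still tell shapes apart?** The resulting quantity $\mathrm{GW}_r$ is not a distance, since $\mathrm{GW}_r(X,X)$ is usually positive. This bias need not destroy information: one could subtract self-comparisons, or describe $X$ by its discrepancies to templates (Vincent-Cuaz et al., 2022). Such remedies only use the function $Z\mapsto \mathrm{GW}_r(X,Z)$. We ask at which rank this function determines $X$.

**OT: rank one can be enough.** For optimal transport (OT) within a fixed space, Scetbon and Cuturi (2022) prove that the debiased low-rank cost separates measures at every rank, provided the ground cost has strong negative type. In GW there is no common space, and each comparison may use a different alignment.

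**GW: what is known.** The closest result concerns entropic regularization. Houry, Feydy and Vialard (2026) show that debiased entropic GW can vanish on non-isometric measures. They also show that it separates them when the temperature is small relative to the least covariance eigenvalue. In graph limit theory, the quotients of all orders together determine a kernel (Borgs et al., 2012), whereas our question concerns a single order. Identification has also been studied for other invariants, such as distance distributions (Mémoli and Needham, 2022). For the rank constraint, we know of no earlier bound other than the obvious one, that $r=n$ suffices.

**Our contributions: constant, logarithmic, linear.** We determine the order of the required rank in every dimension. We also bound the *resolution* at rank $r$, which is the largest GW value between two clouds of diameter at most $1$ that this rank cannot separate.

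| Clouds | Rank needed for $n$ points | Resolution at rank $r$ |
|---|---|---|
| on the line | at most $5$ | $0$ for $r\ge5$ |
| in the plane | $\Theta(\log n)$ | $e^{-\Theta(r)}$ |
| in $\mathbb R^d$, $d\ge3$ | between $n/6$ and $n$ | between $cr^{-3}$ and $Cr^{-2/d}$ |
| in $\mathbb R^d$, $d\geq3$, far from flat | $\Theta(\log n)$ | $e^{-\Theta(r)}$ |

The lower bounds hold against references of any size, with any symmetric cost. The upper bounds only use Euclidean references with $r$ points. The table therefore also gives the size of the templates needed to identify a cloud with unconstrained GW.

## 2 Background on Low-rank Gromov-Wasserstein

**Comparing clouds.** A *cloud* $X$ is a finite subset of $\mathbb R^d$ with positive weights $a=(a_x)$ summing to $1$. Its cost matrix is $A=[|x-x'|^2]$. We write $X\cong Y$ if an isometry maps $X$ to $Y$ and preserves weights. A *reference* $Z=(b,B)$ consists of any probability vector and any symmetric matrix of matching size. Let $\Pi_{a,b}$ be the set of couplings of $a$ and $b$. Then $\mathrm{GW}(X,Z)$ is the minimum over $P\in\Pi_{a,b}$ of

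$$
\sum_{i,i',j,j'}(A_{ii'}-B_{jj'})^2P_{ij}P_{i'j'}=\|A\|_a^2+\|B\|_b^2-2\langle APB,P\rangle, \tag{1}
$$

where $\|A\|_a^2=\sum a_ia_{i'}A_{ii'}^2$. Its square root is a distance between clouds up to isometry.

**Low-rank couplings.** The value $\mathrm{GW}_r(X,Z)$, written $\text{GW-LR}^{(r)}$ by Scetbon et al., is the minimum of (1) over the couplings $P=Q\operatorname{diag}(1/g)R^T$. Here $g$ is a positive vector in the simplex $\Delta_r$, $Q\in\Pi_{a,g}$ and $R\in\Pi_{b,g}$. For such a coupling,

$$
\langle APB,P\rangle=\big\langle Q^TAQ,\ \operatorname{diag}(1/g)R^TBR\operatorname{diag}(1/g)\big\rangle. \tag{2}
$$

We call $Q^TAQ$ a *$g$-quotient* of $X$. It depends only on the *moments* $\sum_xQ_{xk}(1,x,|x|^2)$, $1\le k\le r$.

**Definition 1.** We write $X\equiv_rY$ if $\mathrm{GW}_r(X,Z)=\mathrm{GW}_r(Y,Z)$ for every reference $Z$. We write $X\sim_rY$ if $\mathrm{GW}(X,Z)=\mathrm{GW}(Y,Z)$ for every cloud $Z$ with at most $r$ points, in any dimension.

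The rank constraint is void when $Z$ has at most $r$ points, so $X\equiv_rY$ implies $X\sim_rY$. Our counterexamples satisfy the stronger relation, and our positive results assume only the weaker one. Note that $X\equiv_rY$ forces
$$\mathrm{GW}_r(X,X)=\mathrm{GW}_r(X,Y)=\mathrm{GW}_r(Y,Y),$$
so debiasing cannot separate such a pair.

**Outline.** We exhibit two obstructions in §3, flatness and symmetry. We prove matching upper bounds in §4 and remove the dependence on $n$ in §5. All proofs are in the supplementary material. The positive constants $c,C$ depend only on $d$ unless stated otherwise.

## 3 What a Low Rank Cannot See

**A rank-$r$ coupling inspects few places.** Both constructions live on or near a circle and use the following fact.

**Lemma 1.** *Let $\lambda$ be a finitely supported nonnegative measure on the unit circle $\mathbb S$, and let $q:\mathbb S\to\Delta_r$. There are a set $E$ of at most $2(r-1)$ points and a map $q':\mathbb S\to\Delta_r$, constant on each component of $\mathbb S\setminus E$, such that $\int q'_k\,(1,x)\,d\lambda=\int q_k\,(1,x)\,d\lambda$ for all $k$.*

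**Flatness.** Take a regular polygon and turn a pair of nearby vertices out of the plane, about their midpoint. The new cost matrix is a weighted average of two relabellings of the old one, so no comparison improves. No comparison gets worse either, because the polygon can be rotated until the pair avoids $E$. Only the constant $\|A\|_a^2$ reveals the change, and two different pairs can be tuned to give the same constant.

**Proposition 1.** *For every $n\ge9$, there are uniform $n$-point clouds $X,Y$ on the unit sphere of $\mathbb R^3$ such that $\mathrm{GW}(X,Y)\ge cn^{-3}$ and $X\equiv_rY$ for all $r\le\lceil n/6\rceil$.*

Moving a defect away from the inspected places is an idea familiar from Cai, Fürer and Immerman (1992).

**Symmetry.** In the plane, we write a binary word around the circle, using two small patterns with equal moments. A rank-$r$ coupling reads at most $2r$ letters, and does not know where the word starts. Random words of exponential length all look alike to such a reader.

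This obstruction does not rely on flatness. Define the *thickness* of a cloud in $\mathbb R^d$ by

$$
\sigma(X)=\frac1{\operatorname{diam}X}\ \min_{H\text{ hyperplane}}\ \sum_xa_x\operatorname{dist}(x,H).
$$

**Proposition 2.** *For every $r\ge1$, there are uniform clouds $X,Y$ of $n=1536\,r^44^r$ points on the unit circle such that $\mathrm{GW}(X,Y)\ge cn^{-6}$ and $X\equiv_{r'}Y$ for all $r'\le r$. For every $d\ge2$, the same conclusions hold for two clouds of $n+2d-4$ points on the unit sphere of $\mathbb R^d$, each of thickness at least $1/(4d)$.*

## 4 Identification at Logarithmic Rank

**Proposition 3.** *Let $X,Y$ be clouds in $\mathbb R^d$, where $X$ has $n$ points and $Y$ has any number of points. Then $X\sim_rY$ implies $X\cong Y$ in each of the following cases.*

1. *$d=1$ and $r\ge5$.*
2. *$d=2$ and $r\ge\log_{3/2}n+16$.*
3. *$d\ge2$, $\sigma(X)\ge\sigma>0$ and $r\ge5(12/\sigma)^d+(d-1)\log_{3/2}n+3$.*
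4. *Any $d+1$ points of $X$ are affinely independent, the points of $X$ have distinct distances to its centroid, and $r\ge d+3$.*

Case 4 covers almost every cloud. For the worst case, let $r^*(n,d)$ be the least $r$ such that $X\equiv_rY$ implies $X\cong Y$ for all clouds of at most $n$ points in $\mathbb R^d$. Taking $Z=X$ shows that $r^*(n,d)\le n$. Propositions 1–3 now give our main result.

**Corollary 1.** *One has $r^*(n,1)\le5$ and*

$$
\left(\tfrac12-o(1)\right)\log_2n\le r^*(n,2)\le\log_{3/2}n+17 .
$$

*For $d\ge3$ and $n\ge9$, one has $n/6<r^*(n,d)\le n$.*

**Growing a reference.** The proof adds points to a reference while tracking all of its optimal matchings with $X$ and $Y$. We first force these matchings to single out $d+1$ affinely independent points, which provide common coordinates. This is the step that flatness can obstruct. It leaves at most $2n^{d-1}$ positions for $X$, and each further reference point eliminates a third of them.

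**Only maxima are visible.** These two steps borrow from individualization in graph isomorphism and from halving in learning theory (Littlestone, 1988). The difficulty here is that a reference keeps the positions that maximize a score, so we cannot simply select a minority. We show that if all simple scores were maximized by a large majority, then the pointwise maximum of the candidate measures would have the same mass as each of them. They would then all coincide.

## 5 Resolution Independent of the Number of Points

Suppose that $X\sim_rY$ and that both diameters are at most $1$. Moving $X$ onto an $r$-point net gives a cloud $Z$ with $\mathrm{GW}(Y,Z)=\mathrm{GW}(X,Z)\le Cr^{-2/d}$. Hence $\mathrm{GW}(X,Y)\le Cr^{-2/d}$. This argument cannot give more, since $r^{-2/d}$ is the exact rate for approximating a density with $r$ points (Beier and Eckstein, 2026). Separating clouds turns out to be exponentially cheaper than approximating them.

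**Proposition 4.** *Let $X,Y$ be clouds of diameter at most $1$ in $\mathbb R^d$, $d\geq 2$, with $X\sim_rY$. If $d=2$, or if $\sigma(X)\ge\sigma>0$, then*

$$
\mathrm{GW}(X,Y)\le Ce^{-cr}.
$$

*The constants are absolute in the first case, and depend only on $d$ and $\sigma$ in the second.*

By Proposition 2, the exponential order is optimal in the plane, and also for every fixed $\sigma\le1/(4d)$. By Proposition 1, the resolution without a thickness assumption is at least $cr^{-3}$ when $d\ge3$. This completes the table.

**Discussion.** Despite its bias, low-rank GW retains enough information to identify planar and thick clouds at logarithmic rank. A small feature that leaves the plane of a nearly symmetric cloud can instead be lost entirely.

Our statements concern squared Euclidean costs and exact optimal values. We do not bound the margin by which a reference separates two clouds, nor the cost of finding that reference. We also leave open the exact polynomial exponent of the resolution for $d\ge3$.

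## References

- F. Beier, S. Eckstein. Gromov-Wasserstein quantization and clustering: structure, rates, and algorithms. arXiv:2608.11016, 2026.
- C. Borgs, J. Chayes, L. Lovász, V. Sós, K. Vesztergombi. Convergent sequences of dense graphs II. Multiway cuts and statistical physics. *Annals of Mathematics*, 2012.
- J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
- G. Houry, J. Feydy, F.-X. Vialard. Gromov-Wasserstein at scale, beyond squared norms. *ICML*, 2026.
- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- H. Maron, Y. Lipman. (Probably) concave graph matching. *NeurIPS*, 2018.
- F. Mémoli. Gromov-Wasserstein distances and the metric approach to object matching. *Foundations of Computational Mathematics*, 2011.
- F. Mémoli, T. Needham. Distance distributions and inverse problems for metric measure spaces. *Studies in Applied Mathematics*, 2022.
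- M. Scetbon, M. Cuturi. Low-rank optimal transport: approximation, statistics and debiasing. *NeurIPS*, 2022.
- M. Scetbon, G. Peyré, M. Cuturi. Linear-time Gromov Wasserstein distances using low rank couplings and costs. *ICML*, 2022.
- I. J. Schoenberg. Metric spaces and positive definite functions. *Transactions of the AMS*, 1938.
- M. Sharir, P. Agarwal. *Davenport-Schinzel Sequences and Their Geometric Applications*. Cambridge University Press, 1995.
- C. Vincent-Cuaz, R. Flamary, M. Corneli, T. Vayer, N. Courty. Template based graph neural network with optimal transport distances. *NeurIPS*, 2022.

# Supplementary material

## A Proofs of the Lower Bounds

By (1) and (2), the loss is affine in $Q^TAQ$ once $g$ and $R$ are fixed. This gives the following criterion.

> **(C)** Suppose that $X$ and $Y$ have the same value of $\|A\|_a$. Suppose also that, for each $g\in\Delta_r$, every $g$-quotient of either cloud is a convex combination of $g$-quotients of the other. Then $X\equiv_rY$.

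### A.1 Proof of Lemma 1

**Counting ties.** Let $\ell_1,\dots,\ell_s$ be $s\ge2$ distinct affine functions on the plane. Let $E_0$ be the finite set of points of $\mathbb S$ where their maximum is attained more than once. We claim that $|E_0|\le2(s-1)$, and may assume $|E_0|\ge2$.

Go around the circle and write down the maximizing index on each arc of $\mathbb S\setminus E_0$. When two adjacent arcs have the same index, insert between them another index that is maximal at their common endpoint. The resulting cyclic word has at least $|E_0|$ letters and no equal neighbours.

It contains no alternation $i,j,i,j$. An alternation would give two crossing chords, with $\ell_i-\ell_j\ge0$ on one and $\ell_i-\ell_j\le0$ on the other. The difference would vanish at the crossing, hence on both chords, hence everywhere.

Cut the word and repeat its first letter at the end, which creates no alternation. A word on $s$ letters with no equal neighbours and no alternation has length at most $2s-1$ (Sharir and Agarwal, 1995). The claim follows.

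**Induction on $r$.** The case $r=1$ is trivial. Let $K$ be the compact convex set of all moment tuples $(\int q_k(1,x)\,d\lambda)_k$. Let $m$ be the given tuple, and $m^0$ that of the constant map $(1/r,\dots,1/r)$. If $m=m^0$, we are done.

Otherwise, $m$ is a convex combination of $m^0$ and the last point $m^1$ of $K$ on the ray from $m^0$ through $m$. It suffices to treat $m^1$. This point lies on the relative boundary of $K$, so it maximizes a functional $\sum_k\int q_k\ell_k\,d\lambda$ in which the affine functions $\ell_k$ are not all equal.

Group the indices by equality of $\ell_k$. This gives $s\ge2$ groups and a set $E_0$ as above. Let $q^1$ realize $m^1$, and put $w_G=\sum_{k\in G}q^1_k$ for each group $G$. At every atom of $\lambda$, the map $q^1$ only charges maximizing indices. Changing it away from the atoms, we may assume this everywhere. Each $w_G$ is then locally constant outside $E_0$.

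Apply the induction hypothesis to the measure $w_G\lambda$ and the map $(q^1_k/w_G)_{k\in G}$, defined arbitrarily where $w_G=0$. This gives a map $q^G$. The map $q'_k=w_Gq^G_k$, $k\in G$, realizes $m^1$ with at most $2(s-1)+\sum_G2(|G|-1)=2(r-1)$ exceptional points. ∎

### A.2 Proof of Proposition 1

Let $W$ be the uniform regular $n$-gon on the equator, with cost matrix $A$. For $j\in\{1,2\}$, take two vertices $j$ steps apart. Write them as $o\pm w_je$, where $w_j=\sin(j\pi/n)$ and $e$ is a unit vector orthogonal to $o$. Let $W_{j,\theta}$ be the cloud obtained by replacing them with

$$
o\pm w_j(\cos\theta\,e+\sin\theta\,e_3).
$$

The distance between these two points is unchanged. Their squared distances to any other vertex $x$ are $|x-o|^2+w_j^2\mp2w_j\cos\theta\,\langle x,e\rangle$. If $S$ is the permutation matrix that swaps the pair, the new cost matrix is therefore

$$
A_{j,\theta}=(1-t)A+t\,SAS,\qquad t=\sin^2(\theta/2). \tag{3}
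$$

**Quotients.** By (3), every $g$-quotient of $W_{j,\theta}$ is a convex combination of $g$-quotients of $W$.

Conversely, take a $g$-quotient $Q^TAQ$ of $W$. By Lemma 1, we may assume that the rows of $Q$ are constant along the arcs of $\mathbb S\setminus E$. Each point of $E$ lies in at most three of the $n$ closed arcs spanned by three consecutive vertices. Since $6(r-1)<n$, some three consecutive rows of $Q$ are equal.

A cyclic shift of the rows preserves $Q^TAQ$, so we may arrange that $SQ=Q$. Then $Q^TA_{j,\theta}Q=Q^TAQ$. Every $g$-quotient of $W$ is thus a $g$-quotient of every $W_{j,\theta}$.

**The constant term.** Since $\sum_{x\in W}\langle x,e\rangle^2=n/2$, we get

$$
\|A\|_F^2-\|A_{j,\theta}\|_F^2=t(1-t)\|A-SAS\|_F^2=8w_j^2(n-4w_j^2)\sin^2\theta .
$$

The function $w^2(n-4w^2)$ increases on $[0,1]$. We can therefore define $\theta\in(0,\pi/2)$ by

$$
\sin^2\theta=\frac{w_1^2(n-4w_1^2)}{w_2^2(n-4w_2^2)} .
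$$

By (C), the clouds $X=W_{1,\pi/2}$ and $Y=W_{2,\theta}$ satisfy $X\equiv_rY$.

**Distance.** The equatorial projections of the points of $Y$ are distinct. As $\sin^2\theta\to1/4$ when $n\to\infty$, they are $c/n$-separated.

On couplings, the loss (1) is an affine function minus $8\|\sum P_{xy}\,xy^T\|_F^2$. It is thus concave, as is well known (see Maron and Lipman, 2018), and it is minimized by a bijection.

The two moved points of $X$ are equidistant from every other point of $X$. If $y,y'$ are their images under the bijection, then

$$
n^2\,\mathrm{GW}(X,Y)\ge\frac12\sum_{z\in Y\setminus\{y,y'\}}\big(|y-z|^2-|y'-z|^2\big)^2=2\sum_{z\in Y\setminus\{y,y'\}}\langle y-y',z\rangle^2 .
$$

The sum includes all but at most four vertices of $W$, so it is at least $(n/2-4)(c/n)^2$. ∎

### A.3 Proof of Proposition 2

**Two words.** Put $s=2r$, $M=8s^22^s$ and $N=s^2M$. Call a word $u\in\{0,1\}^{\mathbb Z_N}$ *universal* if every binary pattern on every set $I$ of $s$ positions is matched by some cyclic shift of $u$.

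A translate of $I$ meets at most $s^2$ of the $N$ translates, so $I$ has $M$ disjoint translates. For a uniformly random word, a given pattern appears on fewer than two of them with probability at most $M(1-2^{-s})^{M-1}\le Me^{1-8s^2}$. There are at most $(2N)^s$ choices of set and pattern. Since $\ln(2N)\le4s$, the total failure probability is at most $e^{4s(s+1)+1-8s^2}<1$.

Some word $u$ therefore contains each pattern in two disjoint places. Changing one letter gives a second universal word $v$, with a different number of zeros.

**Two clouds.** Place $3N$ equally spaced sites on $\mathbb S$, and write the word $u$ on them three times. Put $\kappa=1/(20N)$, so that sites are at least $40\kappa$ apart. Replace each site by four points of the circle:

- for the letter $0$, the points at distance $\kappa$ or $8\kappa$ from the site;
- for the letter $1$, the points at distance $4\kappa$ or $7\kappa$ from the site.

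Since $1^2+8^2=4^2+7^2=65$, the four points at a site $e$ have mean $(1-65\kappa^2/4)e$ in both cases. This defines a uniform cloud $X$ with $n=12N$ points. Define $Y$ from $v$ in the same way. By threefold symmetry, both clouds are centred with covariance $I/2$, so both have $\|A\|_a^2=6$.

Take a quotient of $X$ of order at most $r$, and realize it by a map $q'$ as in Lemma 1. At most $2r$ sites have a point of $E$ in the small closed arc spanned by their four points. Rotate $Y$ so that it carries the same letters as $X$ at these sites, and apply $q'$ to it. At every other site, $q'$ is constant on that arc. If the four points of $Y$ extend beyond the arc, give them this same constant value. Each site then contributes the same moments in both clouds. The argument is symmetric in $X$ and $Y$, so (C) applies.

**Distance.** Each site with letter $0$ contains one pair of points at distance at most $2\kappa$. All other pairs of distinct points are at least $3\kappa$ apart. The probability that two independent points are within $2\kappa$ therefore differs by $6/n^2$ between the clouds. Every coupling has loss at least $(6/n^2)(5\kappa^2)^2\ge cn^{-6}$.

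**Thick version.** Give the circle total mass $2/d$, and add the points $\pm e_3,\dots,\pm e_d$ with mass $1/(2d)$ each. Rotations of the circle fix these points, so the arguments above apply with their rows of $Q$ left unchanged. Both clouds are centred with covariance $I/d$. For a hyperplane $H$ meeting the unit ball,
$$\mathbb E\operatorname{dist}(x,H)\ge\tfrac12\,\mathbb E\operatorname{dist}(x,H)^2\ge\tfrac1{2d}.$$
For any other hyperplane, the mean distance is at least $1$. The diameter is at most $2$, so the thickness is at least $1/(4d)$. ∎

## B Growing a Reference

From now on, $X$ and $Y$ are clouds in $\mathbb R^d$ with $X\sim_rY$. For subsets $S,S'$ of one cloud, we write $a(S)$ for the mass of $S$, and

$$
\int_Sf=\sum_{x\in S}a_xf(x),\qquad A(S,S')=\sum_{x\in S,\,y\in S'}a_xa_y|x-y|^2 .
$$

### B.1 States

A *$k$-colouring* is a choice of one of the two clouds, together with a partition of it into possibly empty sets $C_1,\dots,C_k$. Its *data* are the numbers $a(C_l)$ and $A(C_l,C_{l'})$ for $l\ne l'$.

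Let $\mathcal E_k$ be the set of symmetric $k\times k$ matrices with zero diagonal that are negative definite on $\mathbf 1^\perp$. It is open among symmetric matrices with zero diagonal. Each of its elements is the cost matrix of $k$ distinct Euclidean points (Schoenberg, 1938). For $B\in\mathcal E_k$ and $\psi\in\mathbb R^k$, the *score* of a colouring is

$$
\sum_{l<l'}B_{ll'}A(C_l,C_{l'})+\sum_l\psi_l\,a(C_l).
$$

The set of all maximizers of a score is a *state of order $k$* if its members all have the same data. There are finitely many colourings, so a small generic perturbation of $(B,\psi)$ shows that every set of maximizers contains a state. The two trivial colourings form a state of order $1$.

The score extends to matrices $Q\ge0$ with $Q\mathbf 1=a$, as $\frac12\langle Q^TAQ,B\rangle+\langle\psi,Q^T\mathbf 1\rangle$. Since $A$ has zero diagonal, this extension is affine in each row of $Q$. Its maximum is therefore attained at a colouring.

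**Lemma 2.** *Every state of order at most $r$ has a member that colours $X$ and a member that colours $Y$.*

We call these $X$-members and $Y$-members.

*Proof.* A one-point reference shows that $\|A\|_a$ is the same for both clouds. For each $g\in\Delta_k$, the reference $(g,B)$, with its zero weights removed, then shows that $\max_{Q\in\Pi_{a,g}}\langle Q^TAQ,B\rangle$ is the same for both. Divide by two, add $\langle\psi,g\rangle$ and maximize over $g$. The two clouds have the same best score. ∎

### B.2 Splitting colours

In a colouring, put $F_j(x)=\sum_{y\in C_j}a_y|x-y|^2$. Given a set $J$ of colours, a *feature* is an expression $f=c_0+\sum_{j\notin J}c_jF_j$ with fixed real coefficients. It defines a function in each member of a state.

**Lemma 3.** *Take a state of order $k$, a set $J$ of colours, features $f_1,\dots,f_s$, and $\kappa\ge0$. Consider all ways to choose a member and to split each $C_l$, $l\in J$, into sets $S_{l1},\dots,S_{ls}$. Among the resulting colourings, those that maximize*

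$$
\sum_{l\in J}\Big(\sum_i\int_{S_{li}}f_i+\kappa\sum_{i<i'}A(S_{li},S_{li'})\Big) \tag{4}
$$

*contain a state of order $k+(s-1)|J|$.*

*Proof.* By finiteness, replacing $\kappa=0$ with a small positive number can only shrink the set of maximizers. We thus assume $\kappa>0$.

Let $(B,\psi)$ define the state. Make $s$ copies of each index in $J$ to obtain $(B',\psi')$. The maximizers of this new score are exactly the splittings of members. Expression (4) is itself the score of a pair $(\dot B,\dot\psi)$. For small $\eta>0$, every maximizer for $(B'+\eta\dot B,\psi'+\eta\dot\psi)$ is therefore a splitting that maximizes (4).

It remains to check that $B'+\eta\dot B$ is negative definite on $\mathbf 1^\perp$. The form $B'$ is negative semidefinite there. It vanishes only on vectors $v$ that are supported on the copies and sum to zero over the copies of each colour. For these vectors, $v^T\dot Bv=-\kappa|v|^2$. Compactness of the unit sphere gives the claim for small $\eta$. ∎

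We use two special cases with $J=\{l\}$ and $s=2$. Each raises the order by one.

**Cut.** Take $\kappa=0$, $f_2=0$, and a feature $f_1=f$ that has no zero on $C_l$ in any member. The new state consists of some of the members that maximize $\int_{C_l}f_+$, each split according to the sign of $f$. In particular, they all give the same mass to $C_l\cap\{f>0\}$.

**Pin.** Suppose that $C_l$ is nonempty, and fix a feature $f$ and $\kappa\geq0$. Let $M$ be the maximum of $f+\kappa F_l$ over all members and all points of $C_l$. We can make the new colour a single point at which $M$ is attained.

To see this, assume $\kappa>0$ as before, and take $f_1=f-M+\eta$ and $f_2=0$. With $S=S_{l1}$, expression (4) becomes

$$
\int_S(f+\kappa F_l-M)-\kappa A(S,S)+\eta\,a(S).
$$

For $\eta=0$, its maximizers are the empty set and the singletons attaining $M$. A small $\eta>0$ excludes the empty set.

A pinned point is called an *anchor*, and its colour is never split. The masses and mutual distances of the anchors are determined by the data. For an anchor $p$, the function $|x-p|^2$ is a feature.

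### B.3 Framed states

A state is *framed* if it has $d+1$ affinely independent anchors. Each member $\omega$ then has a unique isometry $T_\omega$ of $\mathbb R^d$ that sends these anchors to fixed positions. We view every member in these common coordinates. All anchors, including any further ones, then have the same positions and masses in all members. Every *spherical function*, meaning one of the form $\alpha|x|^2+\langle w,x\rangle+\gamma$, is a feature.

**Lemma 4.** *A framed state has at most $2n^{d-1}$ $X$-members, where $n=|X|$.*

*Proof.* The data determine the moments of each colour in the common coordinates, and hence the position of the centroid. Choose $d-1$ anchors that are affinely independent together with the centroid. Their preimages in $X$ determine $T_\omega$ up to two possibilities. There are thus at most $2n^{d-1}$ isometries.

Suppose that two $X$-members, with matrices $Q$ and $Q'$, have the same isometry. They have the same moments, so $(Q+Q')/2$ also has maximal score. Let each point choose its colour independently and uniformly between $Q$ and $Q'$. The score is affine in each row, so its expectation is maximal, and every outcome belongs to the state. If $Q\ne Q'$, two outcomes differ at exactly one point. Their masses differ, which is impossible in a state. ∎

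**Lemma 5.** *If a framed state of order $k$ has $N\geq1$ $X$-members, and $r\ge k+1+\lfloor\log_{3/2}N\rfloor$, then $X\cong Y$.*

*Proof.* Suppose that $X\not\cong Y$. We show that every framed state of order less than $r$ admits a cut that retains at most two thirds of its $X$-members. Iterating this contradicts Lemma 2.

Both clouds are represented in the state. There is thus a non-anchor colour whose measures $\lambda_\omega$, taken in the common coordinates, are not all equal. They have the same total mass. Let $u_1,\dots,u_M$ be the points in the union of their supports, ordered by a generic linear functional.

Let $H$ be an initial segment $H_j=\{u_1,\dots,u_j\}$, $0\le j\le M$, or a singleton $\{u_j\}$. Some spherical function is positive on $H$ and negative at the other points $u_i$. Cutting with it retains a set $\Omega_H$ of members, on which $\lambda_\omega(H)$ has a common value $m(H)$. For a singleton, $m(\{u_j\})=\max_\omega\lambda_\omega(\{u_j\})$.

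Suppose that every $\Omega_H$ contains more than two thirds of the $X$-members. Then $\Omega_{H_j}$, $\Omega_{H_{j-1}}$ and $\Omega_{\{u_j\}}$ share a member, so

$$
m(H_j)-m(H_{j-1})=\max_\omega\lambda_\omega(\{u_j\}).
$$

Sum over $j$. The pointwise maximum of the measures $\lambda_\omega$ has the same mass as each of them, so they are all equal. This is a contradiction. ∎

## C Proofs of the Upper Bounds

### C.1 Proof of Proposition 3

If $n\le r$, the reference $Z=X$ settles the claim, so assume $n>r$. By Lemmas 4 and 5, it suffices to build a framed state of small order. Note that $\sum_jF_j(x)$ equals $|x-\bar x|^2$ plus a constant, where $\bar x$ is the centroid of the cloud. We can thus pin a point of a given colour that is farthest from the centroid.

**Case 1.** Two pins give a framed state of order $3$ with at most two $X$-members. Lemma 5 applies when $r\ge5$.

**Case 4.** Pin the $d+1$ points farthest from the centroid. This gives a framed state of order $d+2$ with a single $X$-member. Lemma 5 applies when $r\ge d+3$.

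**Case 2.** We show that either $X\cong Y$, or there is a framed state of order at most $13$. This suffices because $14+\log_{3/2}(2n)\le r$.

Pin in turn three points $p_1,p_2,p_3$ farthest from the centroid. If they are not collinear, we are done. Otherwise, they cannot lie on one circle, so each cloud has at most two points at maximal distance from its centroid. There are thus at most two choices for $p_1$ in each cloud.

Given $p_1$, the point $p_2$ has prescribed distances to the two distinct points $\bar x$ and $p_1$, which leaves at most two choices. The point $p_3$ is then determined. Our state has order $4$ and at most eight members.

Consider the map $\Phi(x)=(|x-p_1|^2,|x-p_2|^2)$. It determines $x$ up to reflection in the line of the anchors, and all affine functions of $\Phi$ are features.

Suppose that the image under $\Phi$ of the measure of some colour differs between two members. Order the union of the supports of these images by a generic linear functional. Some initial segment has different masses in two members, so the corresponding cut discards a member. By Lemma 2, this can happen at most six times. We reach a state of order at most $10$ in which the image of each colour is the same for all members.

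If these images only charge values that come from the line of the anchors, then $X\cong Y$. Otherwise, choose a charged value that comes from outside that line. Two cuts, along parallel lines close to this value, isolate a nonempty colour on which $\Phi$ takes only this value. One pin in that colour completes a frame.

**Case 3.** Rescale both clouds so that $\operatorname{diam}X=1$. Put $\rho=\sigma/4$, $N=\lceil(3/\rho)^d\rceil$ and $k=2N$. Choose a state among the maximizers for $B=\mathbf 1\mathbf 1^T-I$ and $\psi=0$. Its $X$-members minimize $\sum_lA(C_l,C_l)=\operatorname{tr}(Q^TAQ)$, even among fractional matrices $Q$.

By the volume bound, $X$ splits into at most $N$ groups of diameter at most $2\rho$. Spread each group of mass $m$ evenly over $\lceil Nm\rceil$ colours of its own. This uses at most $k$ colours, and each group contributes at most $4\rho^2m/N$. Every $X$-member thus satisfies $\sum_lA(C_l,C_l)\le4\rho^2/N$.

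Let $\bar x_l$ be the centroid of a nonempty colour $C_l$. We have
$$A(C_l,C_l)=2a(C_l)\int_{C_l}|x-\bar x_l|^2\ge2\Big(\int_{C_l}|x-\bar x_l|\Big)^2,$$
so the Cauchy–Schwarz inequality gives

$$
\sum_l\int_{C_l}|x-\bar x_l|\le2\rho. \tag{5}
$$

Recolouring a point $x\in C_l$ cannot improve the score, so $F_l(x)\le\frac1k\sum_jF_j(x)\le1/k\le\rho^2$. Since $F_l(x)\ge a(C_l)|x-\bar x_l|^2$, it follows that

$$
a(C_l)\,|x-\bar x_l|\le\rho\qquad\text{for all }x\in C_l. \tag{6}
$$

Any point of $C_l$, together with the centroids of the other nonempty colours, affinely spans $\mathbb R^d$. Indeed, if a hyperplane contained them all, (5) and (6) would give $\sigma\le3\rho$.

Now pin one point in each nonempty colour. In every $X$-member, and for every nonempty non-anchor colour $l$, the vectors $\int_{C_j}(1,x)$ with $j\ne l$ span $\mathbb R^{d+1}$. In that member, every affine function is therefore given by a feature for $J=\{l\}$. Further pins preserve this property.

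Suppose that the anchors do not yet span $\mathbb R^d$ affinely. Choose an $X$-member and a point $x$ outside the affine hull of its anchors, of colour $l$ say. Choose a feature $f$ which, in this member, is affine, vanishes at the anchors and is positive at $x$.

The coefficient of $|x|^2$ in $f$ and the values of $f$ at the anchors are determined by the data. So $f$ is affine and vanishes at the anchors in every member. Pinning a maximizer of $f$ in colour $l$ thus raises the affine dimension of the anchors.

After at most $d$ such pins, we have a framed state of order at most $4N+d\le5(12/\sigma)^d$. Lemmas 4 and 5 conclude. ∎

### C.2 Proof of Proposition 4

We may assume that $r$ is large and that $X\not\cong Y$. Appendix C.1 then provides a framed state of order $k_0$, where $k_0\le13$ or $k_0\le5(12/\sigma)^d$. Put one anchor at the origin of the common coordinates. The full measure $\mu_\omega$ of each member is supported in the unit ball $\mathbb B$.

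We adapt Lemma 5, counting classes of nearby isometries in place of members. This requires cuts with little mass near their boundaries.

**Parameters.** Let $\rho>0$ be small and put $h=\rho^2$. List the points of $h\mathbb Z^d\cap[-2,2]^d$ in lexicographic order as $z_1,\dots,z_M$.

A *test* is a maximum of $s$ spherical functions, each bounded by $L$ in absolute value and $L$-Lipschitz on $\mathbb B$. Here $s=s(d)$ and $L=C/h$ are large enough for Step 3. Set

$$
\delta=\rho/M^2,\qquad \eta=\rho\delta^2/(17sL^2).
$$

Divide the $X$-members into at most $(C/\eta)^{d^2+d}$ *classes*, so that within a class $|T_\omega x-T_{\omega'}x|\le\eta$ for all $x\in X$. Members of later states inherit these classes.

We maintain a state together with a partition of $\mathbb B$ into *regions*, starting with the single region $\mathbb B$. Each non-anchor colour is assigned to a region that contains it in all members, with at most $k_0$ colours per region. The mass of a region is then the same in all members.

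**Step 1: regular cuts.** Fix a region $R$ and a test $\phi=\max_i\ell_i$. For $t\in\mathbb R^s$, put

$$
G(t)=\max_\omega\int_R\max_i(\ell_i+t_i)\,d\mu_\omega .
$$

As in the usual sup-convolution argument, choose $t$ to maximize $G(t)-|t|^2/\delta$. Since $G$ is $1$-Lipschitz, $|t|\le\delta$. Also $G(t)\ge G(0)$, and for all $v$,

$$
G(t+v)+G(t-v)-2G(t)\le2|v|^2/\delta .
$$

Let $\omega$ attain $G(t)$, and put $D_i=\ell_i+t_i-\max_{j\ne i}(\ell_j+t_j)$. Taking $v=2\tau e_i$ gives $\int_R(2\tau-|D_i|)_+\,d\mu_\omega\le8\tau^2/\delta$. Hence, for all $\tau>0$,

$$
\mu_\omega\{x\in R:\text{the two largest of the }\ell_i(x)+t_i\text{ differ by at most }\tau\}\le8s\tau/\delta. \tag{7}
$$

In particular, ties carry no mass.

Apply Lemma 3 to the non-anchor colours of $R$, with $f_i=\ell_i+t_i$ and $\kappa=0$. Anchors contribute equally in all members, so the retained members attain $G(t)$. Divide $R$ into $s$ regions according to the first maximizing index.

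We call this operation a *regular cut*, and fix one for each choice of $R$ and $\phi$. It adds at most $k_0s$ colours. The members it retains satisfy (7), and they maximize $\int_R\phi\,d\mu_\omega$ up to an error $\delta$.

**Step 2: reaching a consensus.** Suppose that at most $1/\rho$ regular cuts have been made, and let $\omega,\omega'$ be remaining members of one class. If $T_\omega x$ and $T_{\omega'}x$ lie in different regions, consider the first cut that separates them. At $T_\omega x$, the two largest functions of that cut differ by at most $2L\eta$. By (7), such points $x$ have total mass at most $16sL\eta/(\rho\delta)$. For every region $R$ and test $\phi$, we obtain

$$
\Big|\int_R\phi\,d\mu_\omega-\int_R\phi\,d\mu_{\omega'}\Big|\le L\eta+\frac{16sL^2\eta}{\rho\delta}\le\delta. \tag{8}
$$

As long as some regular cut leaves at most $7/8$ of the currently nonempty classes nonempty, perform it. After $C\log(1/\rho)$ such cuts, no class would remain.

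Take $\rho=e^{-cr}$, with $c=c(d,k_0)$ small enough that this many cuts keep the order below $r$. By Lemma 2, the process stops earlier. As $r$ is large, it makes at most $1/\rho$ cuts.

In the final state, choose one *representative* from each nonempty class. Fix a region $R$. Let $\lambda_\omega$ be the restriction of $\mu_\omega$ to $R$, and let $m$ be the common mass of these measures. For a test $\phi$, put $\mathcal F(\phi)=\max_\omega\int\phi\,d\lambda_\omega$, where $\omega$ ranges over all members.

By the stopping rule and (8), more than $7/8$ of the representatives come within $2\delta$ of $\mathcal F(\phi)$. We conclude:

> **(∗)** For any eight tests, one representative comes within $2\delta$ of $\mathcal F$ on all of them.

**Step 3: consensus implies closeness.** Let $U_j$ be the union of the closed cubes of side $h$ centred at $z_1,\dots,z_j$. Because the order is lexicographic, $U_j$ is a union of at most $d$ boxes. Define

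$$
\chi_j=\big(1-\operatorname{dist}_\infty(\cdot,U_j)/h\big)_+,\qquad \chi_0=0 .
$$

These functions increase with $j$, and $\chi_M=1$ on $\mathbb B$. Moreover, $\chi_j(x)=\chi_{j-1}(x)$ unless $|x-z_j|_\infty\le2h$. Define also

$$
\beta(x)=(1-|x|^2/\rho^2)_+,\qquad \beta_i=\beta(\cdot-z_i),\qquad \bar\beta(z)=\max_{|x-z|_\infty\le2h}\beta(x).
$$

Write $\wedge$ for the minimum. The quantity $u\wedge\chi_j-u\wedge\chi_{j-1}$ is nondecreasing in $u$. With $u=\bar\beta(z_j-z_i)$, we therefore have, pointwise,

$$
\beta_i\wedge\chi_j-\beta_i\wedge\chi_{j-1}\le u\wedge\chi_j-u\wedge\chi_{j-1}. \tag{9}
$$

Each function $\beta_i\wedge\chi_j$, and each $u\wedge\chi_j$ with $u\in[0,1]$, is built by maxima and minima from at most $C$ spherical functions with coefficients at most $C/h$ in absolute value. Repeated use of the identity
$$\max(f-g,f'-g')=\max(f+g',f'+g)-(g+g')$$
writes it as a difference $\phi-\phi'$ of two tests. This fixes our choice of $s$ and $L$.

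Choose one representation for each such function $f$ on $\mathbb B$, taking $\phi'=0$ whenever $f$ is itself a test. Put $\Lambda(f)=\mathcal F(\phi)-\mathcal F(\phi')$. A representative that comes within $2\delta$ of $\mathcal F$ on both $\phi$ and $\phi'$ integrates $f$ to within $2\delta$ of $\Lambda(f)$.

Set $m_j(u)=\Lambda(u\wedge\chi_j)-\Lambda(u\wedge\chi_{j-1})$. Then $\sum_jm_j(u)=um$ by telescoping, and $m_j(u)\ge-4\delta$ by (∗). Apply (∗) to the four functions in (9), and sum over $j$:

$$
\mathcal F(\beta_i)\le\sum_jm_j\big(\bar\beta(z_j-z_i)\big)+8M\delta .
$$

Now sum over $i$. For each $j$, extend the range of $z_j-z_i$ to all of $h\mathbb Z^d\cap[-4,4]^d$, using $m_j\ge-4\delta$. With $\Gamma=\sum_{z\in h\mathbb Z^d}\bar\beta(z)\ge1$, we get

$$
\sum_i\mathcal F(\beta_i)\le m\Gamma+CM^2\delta=m\Gamma+C\rho. \tag{10}
$$

On the other hand, on $\mathbb B$,

$$
(1-C\rho)\Gamma\le\sum_i\beta_i\le\Gamma. \tag{11}
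$$

Indeed, let $z$ be the lattice point nearest to $x\in\mathbb B$. As $\beta$ is $2/\rho$-Lipschitz, we have $0\le\bar\beta(z-z_i)-\beta_i(x)\le C\rho$. At most $C(\rho/h)^d$ of these differences are nonzero, while $\Gamma\ge c(\rho/h)^d$. This proves (11).

By (10) and (11), every member, including every $Y$-member, satisfies

$$
\sum_i\Big(\mathcal F(\beta_i)-\int\beta_i\,d\lambda_\omega\Big)\le C\rho\,\Gamma .
$$

All terms of this sum are nonnegative. Any two members therefore satisfy
$$\frac1\Gamma\sum_i\Big|\int\beta_i\,d\lambda_\omega-\int\beta_i\,d\lambda_{\omega'}\Big|\le C\rho .$$

For each $i$, couple as much mass as possible between $\beta_i\lambda_\omega/\Gamma$ and $\beta_i\lambda_{\omega'}/\Gamma$. This mass moves by at most $2\rho$. By (11) and the last inequality, we obtain a partial coupling of $\lambda_\omega$ and $\lambda_{\omega'}$ that leaves mass at most $C\rho$. Complete it arbitrarily. The resulting coupling has $\int|x-y|\le C\rho$.

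**Conclusion.** By Lemma 2, the final state has an $X$-member and a $Y$-member. Add their couplings over the at most $C\log(1/\rho)$ regions. Since both diameters are at most $1$,

$$
\mathrm{GW}(X,Y)\le16\int|x-y|^2\le32\int|x-y|\le C\rho\log(1/\rho).
$$

As $\rho=e^{-cr}$, the result follows after adjusting the constants. ∎
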